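\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\calP}{\mathcal P}
\newcommand{\calR}{\mathcal R}
\newcommand{\calG}{\mathcal G}
\newcommand{\ks}{\kappa_\star}
\newcommand{\ls}{\lambda_\star}
\newcommand{\one}{\mathbf 1}
\newcommand{\sfN}{\mathsf N}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}

\title{Sharp minimax rates and consistency thresholds for latent position estimation in the generalized random dot product graph}
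\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random dot product graph (RDPG) and its indefinite generalization (GRDPG) describe a network through unobserved vectors attached to its nodes. Yan and Levin (2023) gave a minimax lower bound for estimating these vectors in two-to-infinity norm, over all $n$-node models of dimension $d$ with nonzero eigenvalues of modulus at least $\lambda$ and condition number at most $\kappa$. We strengthen their bound and give matching upper bounds on the same class, with no assumption on coherence or degrees. Under their hypotheses, the minimax rate is $\sqrt{(d+\log\lambda)/\lambda}$ once $\lambda\ge C\sqrt n$. For the RDPG this rate holds as soon as $\lambda$ exceeds $\kappa$ by a factor polylogarithmic in $\kappa$, however large $n$ is. For weaker signals, uniform consistency is impossible. The risk is of order one for the RDPG when $d\ge2$ and $\lambda\le c\min(\kappa,\sqrt n)$. It is of order $n^{1/4}$ for indefinite models with at least two positive eigenvalues when $\lambda\le\sqrt n/3$. We also relax the requirement $\kappa\ge3d$, and show that the adjacency spectral embedding can miss the minimax rate by a power of $n$.
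\end{abstract}

\section{Introduction}

Many analyses of network data begin by representing each node as a point in a low-dimensional space. The random dot product graph \citep[RDPG;][]{YS07} gives such embeddings a target: every node has a latent position, and edge probabilities are inner products of positions. The generalized model \citep[GRDPG;][]{RD22} uses an indefinite inner product, and so covers every low-rank matrix of edge probabilities.

The standard estimate of the positions is the adjacency spectral embedding \citep[ASE;][]{STFP12}. For positions sampled from a fixed distribution, its largest row error is $n^{-1/2}$ up to logarithmic factors \citep{Lyz14,RD22}. \citet{XX20} found the Frobenius minimax rate for the RDPG in fixed dimension. For the largest row error, \citet{YL23} considered all probability matrices of rank $d$ and given signature whose nonzero eigenvalues have modulus at least $\ls$ and condition number at most $\ks$. They proved that the minimax risk $\calR$ over this class obeys
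\begin{equation}\label{eq:YL}
\calR\gtrsim\sqrt{\frac{\ks(\ls\wedge\log n)}{n}}\qquad\text{if}\quad \ks=o(n),\quad\ks\ge3d,\quad3\ks\ls\le n .
\end{equation}
They asked for matching upper bounds when $\ks$ grows, and for the rate when $d$ exceeds $\ks$.

The upper bounds known to us do not cover this class, which contains localized eigenvectors and very unequal degrees. The recent bounds of \citet{LWW26} allow heterogeneous variances and identify a bias in spectral estimates, but they depend on the coherence and require the signal to exceed the square root of the largest row variance. \citet{YL24,YL25} remove the dependence on coherence for Gaussian noise, and for noise whose standard deviation is comparable to its subexponential norm. Sparse Bernoulli noise is not of this kind.

In this paper we find the order of $\calR$ up to universal constants, outside some ranges listed in Section~\ref{sec:disc} (see Theorem~\ref{thm:main}). The risk undergoes a phase transition whose location and size depend on the signature, and it can exceed~\eqref{eq:YL} by a power of $n$.

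Our proofs borrow several ideas. One packing adapts the row-swapping argument of \citet{YL23}, and one impossibility result uses the second-moment method for spiked models \citep[see][]{PWBM18}. Our estimator aligns three views of the data in the manner of multi-view moment methods \citep{AGHKT14}. Asymmetry has been used against heteroskedastic bias and sparsity by \citet{CCF21}, \citet{BCN23} and \citet{BCLQ26}. We control an asymmetric noise matrix through its reverse characteristic polynomial, a method of \citet{BCG22} that \citet{HL25} extended to variance profiles.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{2,\infty}$ for the largest row norm. The rows of $X$ and $U$ are $x_i$ and $u_i$, viewed as column vectors. For sets $S,S'\subseteq[n]$, $Y_S$ is $Y$ with its rows outside $S$ set to zero, and $Y_{S,S'}$ also has its columns outside $S'$ set to zero. We put $\sym Y=(Y+Y^T)/2$. The letters $c,C$ and the symbols $\lesssim$, $\asymp$, $O(\cdot)$ refer to universal constants.

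\section{Low-rank Models and Minimax Risk}

We use the parameter set and loss of \citet{YL23}. Fix $p\ge1$ and $q\ge0$, and let $d=p+q$ and $J=\operatorname{diag}(I_p,-I_q)$. The RDPG is the case $q=0$.

\begin{definition}
The class $\calP=\calP(\ks,\ls,p,q)$ consists of the matrices $X=U\Lambda^{1/2}\in\R^{n\times d}$ such that $U^TU=I_d$, all entries of $P=XJX^T$ lie in $[0,1]$, and $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_d$, placed in any order, satisfying $\lambda_d\ge\ls>0$ and $\lambda_1\le\ks\lambda_d$. We observe a symmetric matrix $A$ with zero diagonal and independent entries $A_{ij}\sim\operatorname{Bern}(P_{ij})$, $i<j$.
\end{definition}

With $\mathbb O$ the group of orthogonal matrices that commute with $J$, the loss and minimax risk are
\[
\dist(X,Y)=\min_{W\in\mathbb O}\|X-YW\|_{2,\infty},\qquad \calR=\inf_{\hat X}\sup_{X\in\calP}\E\dist(\hat X,X).
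\]
Since $P$ determines $X$ up to $\mathbb O$, we also say that $P$ belongs to $\calP$. Note that $XX^T=|P|:=(P^2)^{1/2}$. Hence
\begin{equation}\label{eq:rows}
\|x_i\|^2\le\|Pe_i\|\le\sqrt n,\qquad \|u_i\|^2\le\frac{\|x_i\|^2}{\lambda_d}\wedge\frac n{\lambda_d^2},\qquad\text{and}\quad\|x_i\|\le1\text{ if }q=0 .
\end{equation}
The diameter of $\calP$ is therefore at most $R_0$, where $R_0=2$ if $q=0$ and $R_0=2n^{1/4}$ otherwise. In particular $\calR\le R_0$. The next observation lets us randomize and truncate freely.

\begin{observation}\label{obs}
For any randomized estimator $\hat X\in\R^{n\times d}$ there is a nonrandomized estimator $\tilde X\in\calP$ with $\E\dist(\tilde X,X)\le2\E[\dist(\hat X,X)\wedge R_0]$ for all $X\in\calP$.
\end{observation}
\begin{proof}
Let $\tilde X$ minimize $\E[\dist(\hat X,\cdot)\wedge R_0\mid A]$ over the compact set $\calP$, and use the triangle inequality for $\dist\wedge R_0$.
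\end{proof}

\section{Main Results}

For a large universal constant $C_0$, we assume that
\begin{equation}\label{eq:A}
\ks\ge3\lceil d/p\rceil,\qquad n\ge9d(\ls\vee C_0),\qquad d\le\ks\vee\sqrt{\ls}.
\end{equation}
The hypotheses in~\eqref{eq:YL} imply~\eqref{eq:A} for large $n$. The first condition reads $\ks\ge3$ for the RDPG. In general it is necessary up to a constant factor, because $\tr P\ge0$ forces $\ks\ge q/p$. Define
\[
D=\begin{cases}d,&q\ge1,\\ \sqrt{d(d\wedge\ks)},&q=0,\end{cases}\qquad\qquad r=\sqrt{\frac{D+\log(1+\ls)}{\ls}} .
\]
Under the hypotheses in~\eqref{eq:YL}, $D=d$ for every signature.

\begin{theorem}\label{thm:main}
There are universal constants $c_0,C_0>0$ such that, under~\eqref{eq:A}, we have $\calR\gtrsim1\wedge r$ and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\ls\ge C_0\sqrt n$, or if $q=0$ and $\ls\ge C_0(\ks\log\ks+d\log^4d)$, then
\[\calR\asymp\sqrt{\frac{D+\log\ls}{\ls}}.\]
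\item If $q\ge1$, either $p\ge2$ or $q=1$, and $\ls\le\sqrt n/3$, then $\calR\asymp n^{1/4}$.
\item If $d\ge2$ and $\ls\le c_0(\ks\wedge\sqrt n)$, then $\calR\gtrsim1$. If also $q=0$, then $\calR\asymp1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The general lower bound comes from two packings in which a few vertices are attached to a small blockmodel. Parts (b) and (c) compare mixtures of models. The upper bounds are described in Section~\ref{sec:upper}.

\subsection{Examples and Comparisons}

For $d\ge2$, Theorem~\ref{thm:main} contains~\eqref{eq:YL}. Indeed, the bound in~\eqref{eq:YL} is at most one, so it follows from (c) whenever (c) applies. Otherwise $\ks\lesssim\ls$, and $\ks n^{-1}\log n\lesssim\ls^{-1}\log(2+\ks\ls)\lesssim r^2$.

When $\ks\ls\asymp n$, $\ls\ge C_0\sqrt n$ and $\ks\ge3d$, the rate is $\sqrt{\ks(d+\log n)/n}$. There~\eqref{eq:YL} has the right dependence on a growing condition number, and it is sharp exactly when $d\lesssim\log n$. In sparse networks the gap is wider. Take $d$ and $\ks$ bounded and $\ls=n^\alpha$ with $0<\alpha<1$, so that~\eqref{eq:YL} gives $\sqrt{\log n/n}$. The true rate for the RDPG is $\sqrt{\log n/n^\alpha}$. For signature $(2,1)$ it is the same when $\alpha>1/2$, and it is $n^{1/4}$ when $\alpha<1/2$.

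For a well-conditioned RDPG, part (a) and the bound $\calR\le2$ together cover every signal strength, including graphs of bounded average degree.

\begin{corollary}
If $q=0$ and $\ks$ is fixed, then $\calR$ is of order $1\wedge\big((\sqrt d+\log(1+\ls))/\ls\big)^{1/2}$ throughout~\eqref{eq:A}, with constants depending only on $\ks$.
\end{corollary}

The ASE does not attain the rate in Theorem~\ref{thm:main}(a).

\begin{example}\label{ex}
Join each of $k=o(n)$ hubs to each of the other $N=n-k$ vertices with probability $1/2$, and allow no other edges. The nonzero eigenvalues of $P$ are $\pm\lambda$ with $\lambda=\sqrt{kN}/2$. The squared norms of the hub rows sum to $\lambda$ in $X$ and to $\|A\|$ in the ASE. We have $\|A\|^2\ge k^{-1}\sum_j\deg(j)^2$, where $j$ runs over the non-hubs. The right-hand side has mean $\lambda^2+N/4$ and variance at most $Nk$. So with probability tending to one, $\|A\|^2\ge\lambda^2(1+1/(2k))$, and the loss of the ASE is at least
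\[
(\|A\|^{1/2}-\lambda^{1/2})/\sqrt k\gtrsim n^{1/4}k^{-5/4}.
\]
For $1\ll k\ll n^{1/5}$ this diverges, while the minimax risk over $\calP(6,\lambda,1,1)$ tends to zero.
\end{example}

\subsection{Upper Bounds}\label{sec:upper}

The ASE fails in Example~\ref{ex} because it projects each row of $A$ on vectors that depend on that row. To avoid this, we partition the vertices into $V_1,V_2,V_3$, with indices taken modulo $3$. From the edges inside $V_a$ we compute a \emph{pilot} $F_a\in\R^{n\times d}$ supported on $V_a$. The pilots need not be consistent for $U$.

\begin{algo}\label{alg}
If any step is undefined, return zero.
\begin{enumerate}[nosep]
\item Let $K_{ab}=F_a^TAF_b$, and put $T_1=I$, $T_2=K_{13}K_{23}^{-1}$ and $T_3=K_{12}K_{32}^{-1}$.
\item For $i\notin V_a$ let $z_{ia}=T_aF_a^TAe_i$. For $i\in V_c$ put $z_i=z_{i,c+1}$ and $z_i'=z_{i,c+2}$.
\item Let $\hat K=\sym(T_2K_{21})$ and $\hat G=\sym\sum_iz_iz_i'^T$.
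\item \emph{Version I.} Choose $B$ with $B^T\hat KB=J$ and $B^T\hat GB$ diagonal. Return $\hat x_i=B^Tz_i$.

\emph{Version II} (for $q=0$). Choose $B$ with $B^T\hat KB=I$. Return as $\hat x_i$ the shorter of $B^Tz_i$ and $B^Tz_i'$.
\end{enumerate}
\end{algo}

With eigenvectors of $A_{V_a,V_a}$ as pilots, Version I gives a bound free of the condition number. Here and below $C_1$ is a large universal constant, and $\calP$ is assumed nonempty.

\begin{theorem}\label{thm:dense}
If $\ls\ge C_1\sqrt n$, then $\calR\lesssim\sqrt{(d+\log n)/\ls}$ for all $p$, $q$ and $\ks$.
\end{theorem}

Below $\sqrt n$, the norm $\|A-P\|$ can be arbitrarily large compared with $\|P\|$, even for the RDPG. We then take pilots from a cyclic product of off-diagonal blocks of $A$, refine them by power iterations on unused edges, and apply Version II. Neither the hypothesis nor the conclusion of the resulting bound involves $n$.

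\begin{theorem}\label{thm:sparse}
If $q=0$, $\ks\ge3$ and $\ls\ge C_1(\ks\log\ks+d\log^4d)$, then $\calR\lesssim r$.
\end{theorem}

\section{Discussion}\label{sec:disc}

We have determined the minimax rate on the class of \citet{YL23} on both sides of a consistency threshold. For the indefinite signatures in Theorem~\ref{thm:main}(b), only a constant-factor window around $\ls=\sqrt n$ remains. The same is true for the RDPG when $\ks\ls\asymp n$. Our hardest instances have localized eigenvectors, so the results are compatible with the near-optimality of the ASE for positions drawn from a fixed distribution.

Three cases remain open. For the sparse RDPG, we do not know the rate when $c_0\ks<\ls<C_0(\ks\log\ks+d\log^4d)$. For $p=1$ and $q\ge2$, we have no matching upper bound below $C_0\sqrt n$. Finally, our lower bounds do not treat $d>\ks\vee\sqrt{\ls}$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

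We use two standard reductions \citep[Chapter~2]{Tsy09}.

\emph{Fano's method.} Suppose that $N\ge16$ members of $\calP$ are pairwise at distance at least $s$, and that their laws all have KL divergence at most $\frac14\log N$ from one reference law. Then $\calR\gtrsim s$. We bound divergences by summing $\operatorname{KL}(\operatorname{Bern}(a)\|\operatorname{Bern}(b))\le(a-b)^2/(b(1-b))$ over pairs of vertices.

\emph{Le Cam's method.} If two priors on $\calP$ have supports at distance at least $s$, and the induced laws of $A$ are within $1/2$ in total variation, then $\calR\gtrsim s$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $\ls$ by $\ls\vee C_0$ shrinks $\calP$, preserves~\eqref{eq:A}, and changes $1\wedge r$ by at most a constant factor. Lemmas~\ref{lem:log} and~\ref{lem:dim} thus give $\calR\gtrsim1\wedge r$.

In (a) we have $d\lesssim\ls$, so $r\lesssim1$ and the lower bound is of order $r$. Under the second hypothesis of (a), Theorem~\ref{thm:sparse} gives the upper bound. Under the first, $\log n\le2\log\ls$, so Theorem~\ref{thm:dense} gives it if $D=d$. If $D<d$, then $q=0$ and $\ks<d\le\sqrt{\ls}$, and Theorem~\ref{thm:sparse} applies when $C_0$ is large enough.

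Part (b) follows from Lemma~\ref{lem:star} and $\calR\le R_0$. The lower bound in (c) follows from Lemma~\ref{lem:hidden} if $\ls\ge C_0$, and from $\calR\gtrsim1\wedge r$ otherwise. Its upper bound is again $\calR\le R_0$.
\end{proof}

\section{Theorem~\ref{thm:main}: The general lower bound}\label{app:packing}

In this section we assume~\eqref{eq:A} and $\ls\ge C_0$. Write $\lambda=\ls$, $\kappa=\ks$ and $b=\lceil2\lambda\rceil$.

\subsection{Constructing Probability Matrices}

Take disjoint sets of vertices $S_1,\dots,S_d$, called cells, of sizes $n_1,\dots,n_d$, and a further set $H$ of $m$ vertices. Let $\Gamma$ have columns $\one_{S_a}/\sqrt{n_a}$. Let $Z$ have rows $z_i\in\R^d$ for $i\in H$ and zero rows elsewhere. For a symmetric invertible $M\in\R^{d\times d}$, put
\begin{equation}\label{eq:P}
P=(\Gamma M+Z)M^{-1}(\Gamma M+Z)^T .
\end{equation}
Its entries are $M_{aa'}/\sqrt{n_an_{a'}}$ between cells, $(z_i)_a/\sqrt{n_a}$ between $i\in H$ and $S_a$, and $z_i^TM^{-1}z_j$ within $H$. All others are zero.

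\begin{lemma}\label{lem:block}
Suppose that $M$ has signature $(p,q)$ and singular values in $[\lambda,2\kappa\lambda/3]$, that $P$ has entries in $[0,1]$, and that $\|Z\|+m\le\kappa\lambda/3$. Then $P\in\calP$. Suppose also that $G$ has orthonormal columns, each an eigenvector of $M$ with eigenvalue $\pm\lambda$, and that $\|ZG\|\le\lambda$. Then for every $Y$ supported on $H$,
\[
\|Y^TX\|_F\ge\|Y^TZG\|_F/\sqrt{2\lambda}.
\]
\end{lemma}
\begin{proof}
The rank of $P$ is at most $d$ and $\Gamma^TP\Gamma=M$. By interlacing, $P$ has $p$ eigenvalues at least $\lambda$ and $q$ eigenvalues at most $-\lambda$. Also $\|P\|\le\|M\|+\|Z\|+m\le\kappa\lambda$. Next, $P\Gamma G=\Gamma MG+ZG$, so
\[
\|X^T\Gamma G\|^2=\|G^T\Gamma^T|P|\Gamma G\|\le\|P\Gamma G\|\le2\lambda.
\]
The claim follows from $Y^TZG=Y^TP\Gamma G=(Y^TX)J(X^T\Gamma G)$.
\end{proof}

Our basic choice of $M$ is as follows. Split $[d]$ into $p$ nonempty groups of size at most $\lceil d/p\rceil$. Let $M_{p,q}$ be block diagonal, with block $\lambda(2\one\one^T-I_k)$ on a group of size $k$. This block has one eigenvalue $(2k-1)\lambda$, its other eigenvalues are $-\lambda$, and its inverse is $\lambda^{-1}(\frac2{2k-1}\one\one^T-I_k)$. Thus $M_{p,q}$ meets the conditions of Lemma~\ref{lem:block}. It gives valid probabilities between cells of size at least $b$.

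\subsection{Perturbing One Row}

\begin{lemma}\label{lem:log}
We have $\calR\gtrsim\sqrt{\log\lambda/\lambda}$.
\end{lemma}
\begin{proof}
Take $M=M_{p,q}$, cells of size $b$ and $m=\lceil\sqrt\lambda\rceil$. This uses at most $4d\lambda\le n$ vertices. Let the first group be $[k]$ and set $z=\frac14\sqrt b\,\one_{[k]}$, so that $z^TM^{-1}z\in[1/16,3/16]$. Let $g=e_1$ if $k=1$, and $g=(e_1-e_2)/\sqrt2$ otherwise. Then $Mg=\pm\lambda g$ and $|g^Tz|\le\sqrt b$. Put $\eta^2=c\log\lambda$. The reference model has $z_i=z$ for all $i\in H$. For $j\in H$, model $j$ changes $z_j$ to $z+\eta g$.

This moves some probabilities away from $1/4$, with total squared change $\eta^2$. It also moves $m$ probabilities within $H$, each by $O(\eta/\sqrt\lambda)$. All entries stay in $[0,1]$, and the divergence from the reference is $O(\eta^2)\le\frac14\log m$ for small $c$. Moreover $\|Z\|+m\lesssim\lambda^{1/4}\sqrt{\kappa\lambda}$ and $\|Zg\|\lesssim\lambda^{3/4}$, so Lemma~\ref{lem:block} applies with $G=g$.

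For distinct $j,j',l\in H$, the choice $Y=e_j-e_l$ gives $\|x_j-x_l\|\ge\eta/\sqrt{2\lambda}$ in model $j$. In model $j'$, rows $j$ and $l$ of $P$ agree, so $x_j=x_l$. The two models are therefore at distance at least $\eta/\sqrt{8\lambda}$, and Fano's method applies.
\end{proof}

\subsection{Perturbing Many Rows}

In high dimension a rotation can absorb a change to a single row. We therefore perturb many rows, and separate the models by their column spaces.

\begin{lemma}\label{lem:dim}
We have $\calR\gtrsim1\wedge\sqrt{D/\lambda}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:log} we may assume that $d$ exceeds a large constant. Set $\epsilon=1/100$, $s=\lfloor\epsilon(d\wedge\lambda)\rfloor$, $m=4s$ and $\rho=\epsilon D/d$. By~\eqref{eq:A}, $\rho b\ge\epsilon$ and $D\le\kappa\sqrt\lambda$.

\emph{The reference model.} All $z_i$ equal a vector $z$, and we write $\gamma=z^TM^{-1}z$. If $q=0$, take cells of size $b$ and
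\[
M=\lambda\Big(I+\frac{d\wedge\kappa}{3d}\one\one^T\Big),\qquad z=\rho\sqrt b\,\one .
\]
Then $\|M\|\le2\kappa\lambda/3$ and $\gamma\in[3\epsilon^2,9\epsilon^2]$. Choose any $s$ disjoint pairs in $[d]$.

If $q\ge1$, take $M=M_{p,q}$, with index $1$ in a group of size at least two. Let $n_1=db$, let the other cells have size $b$, and put $z=\rho\sqrt b(\one+te_1)$. The function $\lambda(\one+te_1)^TM^{-1}(\one+te_1)$ exceeds $1/2$ at $t=0$ and is at most $d+2t/3-t^2/3$ for $t\ge0$. Fix $t\in[0,3\sqrt d]$ at which it equals $1/2$, so that $\gamma\in[\epsilon^2,3\epsilon^2/2]$. Choose $s$ disjoint pairs in $[d]\setminus\{1\}$, each lying inside one group or consisting of two singleton groups. At least $d/3-2$ such pairs are available.

In both cases we use at most $2db+m\le n$ vertices, all probabilities are valid, and $\|z\|\le4\rho\sqrt{db}$. Let $G$ have a column $(e_a-e_{a'})/\sqrt2$ for each chosen pair. These columns are eigenvectors of $M$ with eigenvalues $\pm\lambda$, and $G^Tz=0$.

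\emph{Bounding the KL divergence.} For $\Omega\in\{\pm1\}^{H\times s}$ with rows $\omega_i$, put $z_i=z+\eta G\omega_i$, where $\eta^2=c\rho$ and $c$ is small. Probabilities between $H$ and the paired cells move from $\rho$ by $\eta/\sqrt{2b}\le\rho$. Those within $H$ move from $\gamma$ by at most $\eta^2s/\lambda\le\gamma$. Also,
\[
\|ZG\|=\eta\|\Omega\|\le2s\le\lambda,\qquad\|Z\|+m\le2\epsilon D\sqrt\lambda+6s\le\kappa\lambda/3 .
\]
So Lemma~\ref{lem:block} applies. Since $ms\le\lambda^2$, the divergence from the reference is at most
\[
\frac{ms\eta^2}{\rho(1-\rho)}+\frac{m^2s^2\eta^4}{\lambda^2\gamma(1-\gamma)}\lesssim c\,ms .
\]

\emph{The packing set.} Let $X,X'$ correspond to $\Omega,\Omega'$. Let $\Pi'$ be the projection onto the vectors in $\R^H$ orthogonal to $\one$ and to the columns of $\Omega'$. Its rank is at least $m/2$, and $\Pi'X'=0$ by~\eqref{eq:P}. Lemma~\ref{lem:block} gives
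\[
\sqrt m\,\dist(X,X')\ge\|\Pi'X\|_F\ge\eta\|\Pi'\Omega\|_F/\sqrt{2\lambda}.
\]
For fixed $\Omega'$ and uniform $\Omega$, fact~\ref{f:HW} in Appendix~\ref{app:tech} shows that $\|\Pi'\Omega\|_F^2\ge ms/4$ except with probability $2e^{-c'ms}$, where $c'$ is universal. A greedy choice therefore gives at least $e^{c'ms}/2$ models at mutual distance at least $\eta\sqrt{s/(8\lambda)}$. This distance is of order $\sqrt{D/\lambda}$ if $d\le\lambda$. If $d>\lambda$, then $D=d$ by~\eqref{eq:A}, and it is of order one. Fano's method applies when $c$ is small.
\end{proof}

\section{Theorem~\ref{thm:main}: Weak signal}

\begin{lemma}\label{lem:star}
Under the hypotheses of Theorem~\ref{thm:main}(b), $\calR\gtrsim n^{1/4}$.
\end{lemma}
\begin{proof}
Let $N=\lfloor n/2\rfloor$ and $\mu=\min\{\sqrt N/2,\,n/(9d)\}\ge\ls$. Since $d\le\ks n^{1/4}$ and $n$ is large, $\ks\mu\ge\sqrt N$.

Join vertex $1$ to $N$ leaves with probabilities $v\in[0,1]^N$, and give these vertices no other edges. This star has nonzero eigenvalues $\pm\|v\|$, and $\|x_1\|^2=|P|_{11}=\|v\|$. If $p\ge2$, add a disjoint blockmodel $\Gamma M\Gamma^T$ on $d-2$ cells of size $\lceil\mu\rceil$. Split these cells into $p-1$ nonempty groups of size at most $\lceil2d/p\rceil\le\ks$. Let $M$ have block $\mu$ on a singleton group and $\mu(\one\one^T-I)$ on a larger one. Then $M$ has signature $(p-1,q-1)$ and singular values in $[\mu,\ks\mu]$. Hence $P\in\calP$ whenever $\|v\|^2\ge N/4$.

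The first prior takes $v=\frac12\one$, so $\|x_1\|=(N/4)^{1/4}$. A uniform $v\in\{0,1\}^N$ gives exactly the same law of $A$. The second prior conditions this uniform $v$ on the event $\|v\|^2\ge N/3$, which has probability at least $1/2$. Then $\|x_1\|\ge(N/3)^{1/4}$, and the two laws are within $1/2$ in total variation. Row norms are invariant under $\mathbb O$, so Le Cam's method applies.
\end{proof}

\begin{lemma}\label{lem:hidden}
Under the hypotheses of Theorem~\ref{thm:main}(c), if $\ls\ge C_0$ then $\calR\gtrsim1$.
\end{lemma}
\begin{proof}
We use the notation of Appendix~\ref{app:packing}, and let $N=\lceil400\lambda^2\rceil$. Take $d-1$ cells, the first being $[2N]$ and the others of size $b$. Start from $M_{p-1,0}$ if $q=0$, and from $M_{p,q-1}$ otherwise. Obtain $M$ by replacing the first block with $ww^T-\lambda I$, where $w_1=\sqrt{N+\lambda}$ and the other entries of $w$ are $\sqrt{2\lambda}$. Then $P_0=\Gamma M\Gamma^T$ has entries in $[0,1]$ and equals $1/2$ on the first cell. For small $c_0$ the cells fit in $[n]$, and the singular values of $M$ lie between $\lambda$ and $N+2\kappa\lambda/3\le\kappa\lambda$.

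For $t\in\{0,1/4\}$ and a uniform $\sigma\in\{\pm1\}^{N-1}$, set
\[
y=\big(t,\ \sigma\sqrt{\lambda/(N-1)}\big),\qquad v=(y,-y,0)\in\R^n,\qquad P=P_0\pm vv^T,
\]
with the plus sign exactly when $q=0$. Since $P_0v=0$, $\|v\|^2\in[\lambda,3\lambda]$ and $|v_i|\le1/4$, we have $P\in\calP$ and $|P|=|P_0|+vv^T$. It follows that $\|x_1-x_{N+1}\|=2t$. The two priors thus have supports at distance at least $1/4$.

Let $v'$ be built from an independent copy $\sigma'$ with the same $t$. The $\chi^2$ divergence of either mixture from the law given by $P_0$ satisfies
\begin{align*}
1+\chi^2&=\E\prod_{i<j}(1+4v_iv_jv_i'v_j')\le\E e^{2\langle v,v'\rangle^2}\\
&\le e^{16t^4}\,\E\exp\frac{16\lambda^2\langle\sigma,\sigma'\rangle^2}{(N-1)^2}\le e^{1/16}\Big(1-\frac{32\lambda^2}{N-1}\Big)^{-1/2}\le\frac54 .
\end{align*}
Each mixture is within $1/4$ of that law in total variation, and Le Cam's method applies.
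\end{proof}

\section{Theorem~\ref{thm:dense}: Strong signal}

From now on $\lambda=\lambda_d\ge\ls$, $L=\Lambda J$ and $E=A-P$. A pilot $F$ is \emph{normalized} if $U^TF=I$. If $U^TF$ is invertible, its normalization is $F(U^TF)^{-1}$.

Replacing each $F_a$ by $F_aO_a$, with $O_a$ invertible, replaces $z_{ia}$, $\hat K$, $\hat G$ and $B$ by $O_1^Tz_{ia}$, $O_1^T\hat KO_1$, $O_1^T\hat GO_1$ and $O_1^{-1}B$. The possible outputs of Algorithm~\ref{alg} do not change, so we may analyze it with normalized pilots.

\subsection{A Deterministic Error Bound}

\begin{lemma}\label{lem:det}
Let the pilots be normalized and put $\nu=\max_{a\ne b}\|F_a^TEF_b\|$. Let $\delta=\nu/\lambda+\|L^{-1}\hat GL^{-1}-I\|$ in Version I, and $\delta=\nu/\lambda$ in Version II. If $\nu\le\lambda/4$, then
\begin{equation}\label{eq:z}
z_{ia}=(L+R_a)u_i+T_aF_a^TEe_i,\qquad\|R_a\|\le4\nu,\qquad\|T_a\|\le2 .
\end{equation}
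If also $\delta\le c$, then $B$ exists, and for any choice of $B$ there is $W\in\mathbb O$ such that
\[
\|B^Tz_{ia}-W^Tx_i\|\lesssim\delta\|x_i\|+\|F_a^TEe_i\|/\sqrt\lambda\qquad\text{for all $a$ and }i\notin V_a .
\]
\end{lemma}
\begin{proof}
Write $K_{ab}=L+N_{ab}$, where $N_{ab}=F_a^TEF_b$, and let $R_a=T_aL-L$. For $\{a,b\}=\{2,3\}$ we have $R_a=(N_{1b}-N_{ab})(I+L^{-1}N_{ab})^{-1}$. This gives~\eqref{eq:z} and $\|\hat K-L\|\le6\nu$. For small $\delta$, therefore, $\hat K$ has signature $(p,q)$, and in Version I $\hat G$ is positive definite. So $B$ exists, by simultaneous diagonalization.

Write $B=J\Lambda^{-1/2}Q$ and $\Delta=J\Lambda^{-1/2}(\hat K-L)\Lambda^{-1/2}J$. Then
\[
Q^T(J+\Delta)Q=J,\qquad \|\Delta\|\vee\|\Lambda^{1/2}\Delta\Lambda^{-1/2}\|\le6\delta .
\]
Put $\Sigma=QQ^T$ and $H=QJQ^T=(J+\Delta)^{-1}$. We claim that $\|\Sigma-I\|\lesssim\delta$. In Version II this holds because $\Sigma=H$.

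In Version I, let $G=\Lambda^{1/2}L^{-1}\hat GL^{-1}\Lambda^{1/2}$, so that $(1-\delta)\Lambda\preceq G\preceq(1+\delta)\Lambda$. The diagonal matrix $Q^TGQ=B^T\hat GB$ commutes with $J$, whence $\Sigma G\Sigma=HGH$. Also $\Lambda^{1/2}H\Lambda^{-1/2}=J+O(\delta)$. For an eigenpair $(\sigma,v)$ of $\Sigma$, it follows that
\[
\sigma^2v^TGv=(Hv)^TG(Hv)=(1+O(\delta))\|\Lambda^{1/2}v\|^2=(1+O(\delta))v^TGv .
\]
As $\sigma>0$, the claim follows.

Now $JQ-QJ=(I-\Sigma)JQ-\Sigma\Delta Q=O(\delta)$. So $Q$ is within $O(\delta)$ of the block diagonal matrix $(Q+JQJ)/2$, whose singular values are $1+O(\delta)$. The orthogonal polar factor $W$ of this matrix lies in $\mathbb O$, and $\|Q-W\|\lesssim\delta$. Finally, by~\eqref{eq:z},
\[
B^Tz_{ia}=Q^T\big(x_i+\Lambda^{-1/2}J(R_au_i+T_aF_a^TEe_i)\big),
\]
and $\|u_i\|\le\|x_i\|/\sqrt\lambda$ completes the proof.
\end{proof}

\subsection{Choosing the Partition}

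Call an ordered partition $(V_1,V_2,V_3)$ \emph{$\tau$-balanced} for $U$ if $U_{V_a}^TU_{V_a}\succeq\tau I$ for all $a$. Let $\hat U$ hold orthonormal eigenvectors of $A$ for its $d$ eigenvalues of largest modulus. We draw the partition uniformly from those that are $1/5$-balanced for $\hat U$, returning zero if there are none. The pilot $F_a$ holds the corresponding $d$ eigenvectors of $A_{V_a,V_a}$.

The partition depends on the data. The following consequence of the Marcus--Spielman--Srivastava theorem limits the effect of this dependence.

\begin{lemma}\label{lem:count}
If $\|u_i\|^2\le\epsilon:=10^{-4}$ for all $i$, then at least $e^{-Cd}3^n$ partitions are $1/4$-balanced for $U$.
\end{lemma}
\begin{proof}
Divide $[n]$ into $m\le1+d/\epsilon$ classes, each with $\sum\|u_i\|^2\le2\epsilon$. The group $\mathbb Z_3^m$ acts on partitions by shifting the labels within each class. It suffices to find a $1/4$-balanced partition in every orbit.

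Apply independent uniform shifts to any partition. For a class $g$, let $Y_g=3\bigoplus_a\sum_{i\in g\cap V_a}u_iu_i^T$. These matrices are independent, with $\sum_g\E Y_g=I_{3d}$ and $\tr Y_g\le6\epsilon$. By fact~\ref{f:MSS}, some outcome has $\|U_{V_a}^TU_{V_a}\|\le(1+\sqrt{6\epsilon})^2/3\le3/8$ for all $a$. The three matrices sum to $I$, so this outcome is $1/4$-balanced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $\mathcal E$ be the event $\|E\|\le C\sqrt n$ of fact~\ref{f:net}. For large $C_1$, Lemma~\ref{lem:count} applies by~\eqref{eq:rows}. On $\mathcal E$, the Davis--Kahan theorem gives an orthogonal $O$ with $\|\hat U-UO\|\le1/100$. Every partition that is $1/4$-balanced for $U$ is then eligible, and every eligible partition is $1/6$-balanced for $U$. In particular, given $A\in\mathcal E$, each partition is drawn with probability at most $e^{Cd}3^{-n}$.

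Fix a partition that is $1/6$-balanced for $U$. The nonzero eigenvalues of $P_{V_a,V_a}=U_{V_a}LU_{V_a}^T$ have modulus at least $\lambda/6$. On $\mathcal E$, each unit vector in the range of $F_a$ is therefore within $\|E\|/(\lambda/6-\|E\|)\le1/2$ of the range of $U_{V_a}$. So $U^TF_a$ has singular values at least $1/3$. Let $F_a$ now denote the normalized pilot, or zero if normalization is impossible. It depends only on the edges inside $V_a$, and $\|F_a\|\le3$ on $\mathcal E$.

Let $t=C'(d+\log n)$ and $\Xi_{ca}=(EF_a)_{V_c}$. For $\{a,b,c\}=\{1,2,3\}$ and $i\notin V_a$, consider the pairs
\[
(Y,Y')=(F_a,F_b),\quad(e_i,F_a),\quad(U_{V_c},F_a),\quad(\Xi_{ca},F_b).
\]
Each pair is supported on two different parts and is independent of the edges between them. By fact~\ref{f:net}, all satisfy $\|Y^TEY'\|\lesssim\sqrt t\,\|Y\|\|Y'\|$, except with probability $Cne^{-t}$. Summing over partitions, the probability that $\mathcal E$ holds and one of these bounds fails for the partition drawn is at most $Cne^{Cd-t}$. This is at most $1/n$ for a suitable $C'$.

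On the remaining part of $\mathcal E$, the quantities $\nu$, $\|F_a^TEe_i\|$ and $\|U^T\Xi_{ca}\|$ are $O(\sqrt t)$, and $\|\Xi_{ca}^T\Xi_{cb}\|\lesssim\sqrt{nt}$. Since $t\lesssim n$, the ratio $\sqrt t/\lambda$ is small for large $C_1$. By~\eqref{eq:z}, the vectors $L^{-1}z_{ia}$, $i\in V_c$, are the rows of $U_{V_c}(I+R_a^TL^{-1})+\Xi_{ca}T_a^TL^{-1}$. Multiplying out and summing over $c$ gives
\[
\delta\lesssim\sqrt t/\lambda+\sqrt{nt}/\lambda^2\lesssim\sqrt t/\lambda .
\]
As $\|x_i\|\le n^{1/4}\le\sqrt\lambda$, Lemma~\ref{lem:det} bounds the loss by $C\sqrt{t/\lambda}$. The exceptional events add $O(R_0/n)=O(\lambda^{-1/2})$ to the truncated risk, because $\lambda\le n$. Observation~\ref{obs} completes the proof.
\end{proof}

\section{Theorem~\ref{thm:sparse}: The sparse RDPG}\label{app:sparse}

Let $k=\lceil100\log\ls\rceil$, $h=\log\lambda$ and $\theta_i=\|x_i\|\le1$. By taking $C_1$ large, we may assume that $\lambda$ is large and that $k\ks/\ls$, $h\ks/\lambda$ and $dh^4/\lambda$ are as small as we wish. In particular,
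\[
k\lesssim h,\qquad D\le d\le\lambda,\qquad\lambda_1\le\lambda^2,\qquad\textstyle\sum_i\theta_i^2\le d\lambda_1\le\lambda^3 .
\]

\subsection{Constructing the Pilots}

Each part $V_a$ is a union of $2k+3$ layers $S_1,\dots,S_{2k+3}$; we suppress the index $a$. Vertices choose among the layers of all three parts independently. A layer $S_t$ is chosen with probability $\pi_t$, where $\pi_t=\pi:=1/(12k)$ for $t\le2k$ and $\pi_t=1/18$ for $t>2k$. Let $F^{(k)}$ be a real basis for the invariant subspace of
\begin{equation}\label{eq:cycle}
A_{S_k,S_{k-1}}\cdots A_{S_2,S_1}A_{S_1,S_k}
\end{equation}
belonging to its $d$ eigenvalues of largest modulus. Set $F^{(t)}=A_{S_t,S_{t-1}}F^{(t-1)}$ for $t>k$. The pilot is $F^{(2k+3)}$.

Write $U_t=U_{S_t}$ and $G_t=U_t^TU_t$. Since $\|u_i\|^2\le1/\lambda$, fact~\ref{f:chernoff} shows that with probability at least $1-1/\lambda$ every layer satisfies
\[
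(\pi_t/2)I\preceq G_t\preceq2\pi_tI .
\]
We condition on such a choice of layers from now on.

The pilots need not be close to $U$ in Euclidean norm, so we measure them by the noise they transmit. For $w\in\R^n$, let $\sfN(w)=\|X^Tw\|=(w^TPw)^{1/2}$. This seminorm is monotone on nonnegative vectors, because $P$ has nonnegative entries. From $P=XX^T$ and $\|X_{S_t}\|^2\le2\pi_t\lambda_1$ we get
\begin{equation}\label{eq:N}
\begin{gathered}
w^TPw'\le\sfN(w)\sfN(w'),\qquad(Pw)_i\le\theta_i\sfN(w),\\
\|Pw\|^2\le\lambda_1\sfN(w)^2,\qquad\sfN((Pw)_{S_t})\le2\pi_t\lambda_1\sfN(w).
\end{gathered}
\end{equation}
Let $w(F)$ be the vector of squared row norms of $F$. Define a mean-square size and a pathwise size by
\[
\Phi(F)=\sfN(\E w(F))^{1/2},\qquad\Psi(F)=\sfN(w(F))^{1/2}\vee\sqrt h\,\|F\|_{2,\infty}.
\]
Both satisfy the triangle inequality, since $w(F+F')\le(1+s)w(F)+(1+1/s)w(F')$ for all $s>0$. Right multiplication by a possibly random matrix of norm at most $a$ increases each by a factor of at most $a$. We have $\sfN(w(U))\le\sum_i\theta_i\|u_i\|^2\le d$, and also $\sfN(w(U))^2\le\lambda_1\sum_i\|u_i\|^4\le\ks d$. Hence
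\[
\Phi(U)\le\Psi(U)\le\sqrt D .
\]
Let $F,F'$ be supported on fixed disjoint sets, with $F$, $F'$ and the edges between these sets independent. Computing variances and using~\eqref{eq:N},
\begin{equation}\label{eq:ms}
\E\|F^TEF'\|_F^2\le\Phi(F)^2\Phi(F')^2 .
\end{equation}
This includes the case $F'=e_i$, for which $\Phi(e_i)^2=\theta_i$.

\subsection{Bounding the Cyclic Product}

Put $\mu=\pi\lambda/2$, $\varrho=16/\mu$ and $\beta=2\pi\lambda_1\varrho^2$. Since $\beta\lesssim k\ks/\lambda$, we may assume $\beta\le e^{-1}\ls/\lambda$. Then $\beta^k\le\lambda^{-100}$.

\begin{lemma}\label{lem:start}
There is an event $\calG_k$, determined by the edges among $S_1,\dots,S_k$, with $\Pr(\calG_k^c)\lesssim k^5D^2/\lambda^2$, on which $F^{(k)}$ is defined and can be normalized. The normalized matrix, set to zero outside $\calG_k$, satisfies $\Phi(F^{(k)})\lesssim k\sqrt D$.
\end{lemma}
\begin{proof}
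In this proof layer indices are taken modulo $k$. Let $\bar A=\sum_{l=1}^kA_{S_{l+1},S_l}$, and define $\bar P$ and $\bar E$ in the same way. The entries of $\bar E$ are independent and centered, with variances bounded by the entries of $\bar P$. The matrix $\bar U=[U_1G_1^{-1/2},\dots,U_kG_k^{-1/2}]$ has orthonormal columns. We have $\bar P=\bar U\Theta\bar U^T$, where $\Theta$ is block cyclic with blocks $G_{l+1}^{1/2}\Lambda G_l^{1/2}$. Thus $\|\Theta\|\le2\pi\lambda_1$ and $\|\Theta^{-1}\|\le1/\mu$.

Let $\bar w=w(\bar U)$, so that $\sfN(\bar w)\lesssim kD$. Induction with~\eqref{eq:N} gives
\begin{equation}\label{eq:powers}
\sfN((\bar P^m\bar w)_{S_l})\lesssim kD(2\pi\lambda_1)^m\quad(m\ge0),\qquad\bar w^T\bar P^m\bar w\lesssim k^3D^2(2\pi\lambda_1)^{m-1}\quad(m\ge1).
\end{equation}

\emph{Step 1: the resolvent of the noise.} Let $\phi(z)=\det(I-z\bar E)$ and $R(z)=(I-z\bar E)^{-1}$. The Leibniz and cofactor formulas give
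\[
\phi(z)=\sum_{\mathcal C}(-1)^{\#\mathcal C}z^{|\mathcal C|}\bar E_{\mathcal C},\qquad
\phi(z)R(z)_{ij}=\sum_{\gamma,\mathcal C}(-1)^{\#\mathcal C}z^{|\gamma|+|\mathcal C|}\bar E_\gamma\bar E_{\mathcal C}.
\]
Here $\mathcal C$ is a collection of $\#\mathcal C$ vertex-disjoint directed cycles, and $\gamma$ is a self-avoiding path from $i$ to $j$ disjoint from $\mathcal C$, of length zero if $i=j$. Bars count edges, and a subscript denotes the product of entries over those edges. Distinct sets of edges give orthogonal monomials.

The trace of $\bar P^m$ vanishes unless $k$ divides $m$, and it is at most $dk(2\pi\lambda_1)^m$. Therefore, for $|z|\le\varrho$,
\[
\E|\phi(z)-1|^2\le\sum_{\mathcal C\ne\emptyset}\varrho^{2|\mathcal C|}\bar P_{\mathcal C}\le\exp\Big(\sum_{m\ge1}\frac{\varrho^{2m}\tr\bar P^m}m\Big)-1\le(1-\beta^k)^{-d}-1\le\lambda^{-90}.
\]
Bounding sums over paths by sums over walks, we obtain in the same way
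\begin{align*}
\E\|\phi(z)e_i^TR(z)\bar U\|^2&\le2\sum_{m\ge0}\varrho^{2m}(\bar P^m\bar w)_i,\\
\E\|\phi(z)\bar U^T(R(z)-I)\bar U\|_F^2&\le2\sum_{m\ge1}\varrho^{2m}\bar w^T\bar P^m\bar w+dk\lambda^{-90}\lesssim k^5D^2/\lambda^2 .
\end{align*}
The term $dk\lambda^{-90}$ accounts for monomials consisting only of cycles. Their matrix coefficients are $\pm\sum_{i\in\mathcal C}\bar u_i\bar u_i^T$, of squared Frobenius norm at most $dk$.

Let $\mathcal E$ be the event that the mean of $|\phi-1|^2$ on the circle $|z|=\varrho$ is at most $1/16$. Then $\Pr(\mathcal E^c)\le16\lambda^{-90}$. On $\mathcal E$, the Cauchy--Schwarz inequality for the coefficients gives $|\phi|\ge1/2$ on $|z|\le\varrho/2$. So $R(z)=\sum_mz^m\bar E^m$ converges there. Put $\Gamma_m=\bar U^T\bar E^m\bar U$. Parseval's identity on $|z|=8/\mu$ yields
\begin{align}
\E\,\one_{\mathcal E}\sum_{m\ge0}(8/\mu)^{2m}w(\bar E^m\bar U)&\le8\sum_{m\ge0}\varrho^{2m}\bar P^m\bar w\quad\text{entrywise},\label{eq:parseval}\\
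\E\,\one_{\mathcal E}\sum_{m\ge1}(8/\mu)^{2m}\|\Gamma_m\|_F^2&\lesssim k^5D^2/\lambda^2.\notag
\end{align}
By the Markov and Cauchy--Schwarz inequalities, the event
\[
\calG_k=\mathcal E\cap\Big\{\sum_{m\ge1}(4/\mu)^m\|\Gamma_m\|\le\tfrac12\Big\}
\]
has the stated probability.

\emph{Step 2: the invariant subspace.} Work on $\calG_k$, and let $\Gamma(Y)=I+\sum_{m\ge1}\Gamma_mY^m$. The map $Y\mapsto\Gamma(Y)^{-1}\Theta^{-1}$ sends the real ball $\|Y\|\le2/\mu$ continuously into itself. By Brouwer's theorem it has a fixed point $Y$. The matrix $\tilde U=\sum_{m\ge0}\bar E^m\bar UY^m$ satisfies $\bar U^T\tilde U=\Gamma(Y)$ and
\[
\bar A\tilde UY=\bar U\Theta\Gamma(Y)Y+(\tilde U-\bar U)=\tilde U .
\]
Its range $\mathcal V$ is thus a $dk$-dimensional invariant subspace of $\bar A$, with eigenvalues of modulus at least $\mu/2$.

To count the large eigenvalues, write
\[
\det(I-z\bar A)=\phi(z)\det(\Theta)\det\big(\Theta^{-1}-z\Gamma(zI)\big).
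\]
On $|z|=4/\mu$, the last matrix differs from $-zI$ by at most $3/\mu<|z|$ in norm. By homotopy and the argument principle, its determinant has exactly $dk$ zeros inside this circle. So $\mathcal V$ is the whole spectral subspace of $\bar A$ for eigenvalues of modulus above $\mu/4$.

It follows that $\mathcal V$ is the spectral subspace of $\bar A^k$ for moduli above $(\mu/4)^k$. As $\bar A^k$ is block diagonal, $\mathcal V=\bigoplus_l\mathcal V_l$ with $\mathcal V_l$ supported on $S_l$. The bijection $\bar U^T:\mathcal V\to\R^{dk}$ maps $\mathcal V_l$ into the $l$-th block of coordinates, so each $\mathcal V_l$ has dimension $d$. The $k$-th block of $\bar A^k$ is~\eqref{eq:cycle}, so $F^{(k)}$ is a basis of $\mathcal V_k$. Its normalization consists of the last $d$ columns of $\tilde U\Gamma(Y)^{-1}$, multiplied by $G_k^{-1/2}$. By Cauchy--Schwarz,
\[
w(F^{(k)})\lesssim k\sum_{m\ge0}(8/\mu)^{2m}w(\bar E^m\bar U)_{S_k}.
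\]
Now~\eqref{eq:parseval} and~\eqref{eq:powers} give $\Phi(F^{(k)})^2\lesssim k^2D\sum_m\beta^m\lesssim k^2D$.
\end{proof}

\subsection{Bounding the Power Iterations}

Lemma~\ref{lem:start} controls only second moments. The iterations confine this weakness to a very small remainder.

\begin{lemma}\label{lem:power}
There are matrices $M,F',F''$, determined by the edges inside $V_a$, with $F',F''$ supported on $S_{2k+3}$, such that $F=U_{2k+3}M+F'+F''$ satisfies
\[
\|M\|\le72,\qquad\Phi(F)^2\lesssim D,\qquad\Phi(F'')^2\le\lambda^{-90}.
\]
Except with probability $O(k^5D^2/\lambda^2+k/\lambda)$, $F$ is the normalized pilot and $\Psi(F')\lesssim\sqrt{D/h}$.
\end{lemma}
\begin{proof}
Start from the matrix $F^{(k)}$ of Lemma~\ref{lem:start}. For $t>k$, write $E_t=E_{S_t,S_{t-1}}$, which is independent of all earlier steps. Define
\[
\calG_t=\calG_{t-1}\cap\{\|U^TE_tF^{(t-1)}\|\le\pi_t\lambda/4\}.
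\]
Let $M_t=(G_t+U^TE_tF^{(t-1)}\Lambda^{-1})^{-1}$ on $\calG_t$ and $M_t=0$ elsewhere, so that $\|M_t\|\le4/\pi_t$. Then
\begin{equation}\label{eq:rec}
F^{(t)}=(U_t+E_tF^{(t-1)}\Lambda^{-1})M_t
\end{equation}
is the normalized iterate on $\calG_t$, and zero elsewhere. Put
\[
\alpha_t=\frac{4(2\pi_t\lambda_1+\lambda^{7/4})^{1/2}}{\pi_t\lambda}.
\]
Then $\alpha_t\le1/2$ for all $t$, and $\alpha_t\lesssim h^{-1/2}$ for $t>2k$.

For $Y$ independent of $E_t$, \eqref{eq:N} gives $\Phi(E_tY)^2\le2\pi_t\lambda_1\Phi(Y)^2$. Hence
\begin{equation}\label{eq:contract}
\Phi(F^{(t)})\le4\sqrt D/\pi_t+\alpha_t\Phi(F^{(t-1)}).
\end{equation}
So $\Phi(F^{(t)})\lesssim k\sqrt D$ for all $t$, and $\Phi(F^{(t)})\lesssim\sqrt D$ for $t\ge2k+2$. By~\eqref{eq:ms} and Markov's inequality, $\Pr(\calG_{t-1}\setminus\calG_t)\lesssim k^4D^2/\lambda^2$.

Let $H^{(t)}$ solve~\eqref{eq:rec} with the same matrices $M_t$, but with $H^{(k)}=0$. Each step multiplies $\Phi(F^{(t)}-H^{(t)})^2$ by at most $32\lambda_1/(\pi_t\lambda^2)\le\beta$. Thus $F''=F^{(2k+3)}-H^{(2k+3)}$ has $\Phi(F'')^2\le Ck^2D\beta^k\le\lambda^{-90}$.

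Apply Lemma~\ref{lem:step}(ii) to $H^{(t-1)}$ at each step, conditionally on the earlier steps. Except with probability $O(k/\lambda)$, the numbers $\Psi(H^{(t)})$ also obey~\eqref{eq:contract}, so $\Psi(H^{(2k+2)})\lesssim\sqrt D$. Take $M=M_{2k+3}$ and $F'=E_{2k+3}H^{(2k+2)}\Lambda^{-1}M$. On the same event, $\Psi(F')\le\alpha_{2k+3}\Psi(H^{(2k+2)})\lesssim\sqrt{D/h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Apply Lemma~\ref{lem:power} in each part, obtaining $F_a$, $F_a'$ and $F_a''$. We bound the three contributions to $F_a^TEe_i$ for $i\notin V_a$.

The variable $\|U_{2k+3}^TEe_i\|$ has second moment at most $\theta_iD$. The probability that it exceeds $\sqrt D+10\sqrt h$ is at most $\lambda^{-50}$ by fact~\ref{f:convex}. It is also at most $(\theta_iD)^4$, by fact~\ref{f:pinelis} with $a=1$ and $t=4$. The geometric mean of these bounds is $\theta_i^2D^2\lambda^{-25}$, whose sum over $i$ is at most $1/\lambda$.

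Next, Lemma~\ref{lem:step}(i) shows that $\max_i\|F_a'^TEe_i\|\lesssim\sqrt D$, outside a further event of probability at most $1/\lambda$.

Call $(i,a)$ \emph{bad} if $\|F_a''^TEe_i\|>1$. By~\eqref{eq:ms}, this has probability at most $\theta_i\lambda^{-90}$. For fixed $i$, the two such events depend on disjoint sets of edges and are independent. We have $\sum_i\theta_i^2\le\lambda^3$ and $\sum_{\theta_i\ge1/\lambda}\theta_i\le\lambda^4$. So with probability at least $1-1/\lambda$, no vertex is in two bad pairs, and no vertex with $\theta_i\ge1/\lambda$ is in any.

Finally, \eqref{eq:ms} gives $\E\nu^2\lesssim D^2$, so $\nu\le c\lambda$ except with probability $O(D^2/\lambda^2)$. On the intersection of these events, Lemma~\ref{lem:det} gives, for every pair that is not bad,
\[
\|B^Tz_{ia}-W^Tx_i\|\le\varepsilon:=C\Big(\nu/\lambda+\sqrt{(D+h)/\lambda}\Big).
\]
If $\theta_i\ge1/\lambda$, both candidates for $\hat x_i$ have error at most $\varepsilon$. Otherwise the shorter candidate has norm at most $\varepsilon+1/\lambda$, and hence error at most $\varepsilon+2/\lambda$. Therefore
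\[
\E[\dist(\hat X,X)\wedge2]\lesssim\frac D\lambda+\sqrt{\frac{D+h}\lambda}+\frac{k^5D^2}{\lambda^2}+\frac k\lambda\lesssim\sqrt{\frac{D+\log\lambda}\lambda},
\]
where we used $D/\lambda\le h^{-4}$. The last expression decreases in $\lambda\ge\ls$, and Observation~\ref{obs} completes the proof.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

We first state the known inequalities used above.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:HW} If $\omega$ is a uniform sign vector and $\Pi$ is an orthogonal projection of rank $\ell$, then $\Pr(\|\Pi\omega\|^2<\ell/2)\le2e^{-c\ell}$. This is a case of the Hanson--Wright inequality \citep[Theorem~6.2.1]{Ver18}.
\item\label{f:net} We have $\|E\|\le C\sqrt n$ with probability at least $1-e^{-n}$. If $Y,Y'$ are fixed matrices with disjoint supports and at most $d$ columns, then $\|Y^TEY'\|\le C\sqrt{d+t}\,\|Y\|\|Y'\|$ with probability at least $1-e^{-t}$. Both follow from Hoeffding's inequality on a net \citep[Section~4.4]{Ver18}.
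\item\label{f:MSS} Let $Y_g$ be finitely many independent, finitely valued, positive semidefinite matrices with $\sum_g\E Y_g\preceq I$ and $\E\tr Y_g\le\epsilon$. Then $\|\sum_gY_g\|\le(1+\sqrt\epsilon)^2$ with positive probability. The rank-one case is due to \citet{MSS15}. For the general case, announced by M.~Cohen, see \citet[Theorem~6.1]{Bra18} and \citet[Theorem~1.1]{Bow24}.
\item\label{f:chernoff} Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $1/\lambda$. If its mean is $\pi I$, then its spectrum lies in $[\pi/2,2\pi]$ except with probability $2de^{-\pi\lambda/8}$ \citep[Theorem~1.1]{Tro12}.
\item\label{f:convex} A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$ \citep[Theorem~6.10]{BLM13}.
\item\label{f:pinelis} Let $\zeta_j$ be independent centered Euclidean vectors with $\|\zeta_j\|\le a$ and $\sum_j\E\|\zeta_j\|^2\le v$. Then $\Pr(\|\sum_j\zeta_j\|\ge t)\le2(ev/(at))^{t/a}$ \citep[Theorem~3.4]{Pin94}.
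\end{enumerate}

\begin{lemma}\label{lem:step}
In the setting of Appendix~\ref{app:sparse}, let $F$ be a fixed matrix supported on a set $S$.
\begin{enumerate}[label=(\roman*),nosep]
\item With probability at least $1-1/\lambda$, $\max_{i\notin S}\|F^TEe_i\|\le10\sqrt h\,\Psi(F)$.
\item If the layer $S_t$ is disjoint from $S$, then with probability at least $1-5/\lambda$,
\[\Psi((EF)_{S_t})^2\le(2\pi_t\lambda_1+\lambda^{7/4})\Psi(F)^2.\]
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale so that $\Psi(F)=1$, and let $\xi_i=F^TEe_i$ and $v=Pw(F)$. For $i\notin S$, the vector $\xi_i$ is a sum of independent centered terms of norm at most $h^{-1/2}$, with $\E\|\xi_i\|^2\le v_i\le\theta_i$. By fact~\ref{f:pinelis},
\[
\Pr(\|\xi_i\|\ge10\sqrt h)\le2(e\theta_i/10)^{10h}\le2\theta_i^2\lambda^{-10}.
\]
Summing over $i$ proves (i).

For (ii), note that $\sfN(w((EF)_{S_t}))$ is the norm of $\sum_{i\in S_t}\|\xi_i\|^2x_i$, a sum of independent vectors. By monotonicity and~\eqref{eq:N}, its mean has norm at most $2\pi_t\lambda_1$. We also have $\E\|\xi_i\|^4\le3v_i^2+v_i$ and $\|v\|^2\le\lambda_1$. The total variance of the sum is therefore at most
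\[
\sum_i\theta_i^2(3v_i^2+v_i)\le3\lambda_1+\sqrt d\,\lambda_1\le4\lambda^{5/2}.
\]
By Chebyshev's inequality, the sum is within $\lambda^{7/4}$ of its mean except with probability $4/\lambda$. On the event in (i), $h\max_{i\in S_t}\|\xi_i\|^2\le100h^2\le\lambda^{7/4}$. Together these bounds prove (ii).
\end{proof}

\end{document}
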